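# Pointwise consistency of input-output aggregation singles out Gaussian-type kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Mougeot combine regression estimators through a kernel with two bandwidths, one for the inputs and one for the predictions. They prove that the integrated error tends to zero for every regular kernel. With a single bandwidth, kernel estimators also converge at almost every query point, whatever the distribution. In this paper, we determine when the same improvement is possible for the combined estimator.

For a radial kernel, it holds for all admissible nonincreasing bandwidths if and only if the kernel is of Gaussian type. This excludes every compactly supported kernel, and every kernel $\exp(-\|u\|^\theta)$ with $\theta\neq2$. In the counterexamples, the design is uniform, the response is noiseless, the initial estimators are infinitely differentiable, and convergence fails on a set of probability arbitrarily close to 1.

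We also classify the bandwidth sequences for which this distinction occurs, and find the exact range of power bandwidths allowed by the window kernel. The same conditions decide whether the integrated error still tends to zero when the bandwidths depend on the query point.

*Keywords: Regression estimation, aggregation, pointwise consistency, covering lemma, differentiation of measures.*

*AMS classification: 62G08, 62G20, 28A15*

## 1 Introduction

One way to combine several estimators is to average the responses of those observations whose predictions resemble the predictions at the query point. This consensus principle is due to Mojirsheibani (1999), and was developed for regression by Biau et al. (2016) and Has (2023). Fischer and Mougeot (2019) take the inputs into account as well. Their rule, MixCobra, compares inputs in $\mathbb R^d$ at a scale $\alpha$ and the predictions of $p$ machines at a scale $\beta$. Extending Devroye and Krzyżak (1989), they show that its $L^1$ error tends to zero for every regular kernel when $\alpha\to0$ and $n\alpha^d\beta^p\to\infty$.

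The theory for one bandwidth goes further. Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984) prove, for broad classes of kernels, convergence at almost every point, with no assumption on the design or on the smoothness of the regression function. Since MixCobra is a kernel rule in $\mathbb R^{d+p}$, one may expect it to share this property.

Our purpose is to show that, in general, it does not, and that the answer depends on the kernel. The deciding feature is the width of the section $x\mapsto K(x,y)$, which does not depend on $y$ for the Gaussian kernel. We build a counterexample whenever this width can become arbitrarily small or arbitrarily large. In the remaining case, we prove a covering lemma that is uniform over all nonincreasing bandwidths. Thus tails lighter than Gaussian and tails heavier than Gaussian both lead to failure.

The closest earlier results concern the differentiation of integrals. Centered rectangles with nested shapes satisfy a Besicovitch covering theorem (de Guzmán, 1975, Chapter I). For Lebesgue measure, bounded functions are differentiated by all rectangles parallel to the axes (Jessen, Marcinkiewicz and Zygmund, 1935). For integrable functions, Stokolos (1988) showed that the decisive quantity is the number of pairwise incomparable dyadic shapes, and we borrow this quantity from him. The idea of turning finite configurations into a measure for which differentiation fails is also classical; see Preiss (1983) and Le Donne and Rigot (2019). Our configuration for the window kernel uses flatness at the poles, an obstruction studied by Le Donne and Rigot (2017).

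These works treat averages over sets. To our knowledge, the characterization of Gaussian-type kernels, which is our main result, is new in both directions. The counterexamples must moreover be placed on the graph of the machines, and we do so with a uniform design and a smooth graph.

Section 2 fixes the notation and Section 3 states the results. Section 4 applies them to the usual kernels, and Section 5 lists some further questions. All proofs are collected in Section 6.

## 2 Notation and definition of the estimator

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)\in\mathbb R^d\times[0,1]$. We write $\mu$ for the law of $X$, and $\eta(x)=\mathbb E[Y|X=x]$. The machines $r_1,\dots,r_p$ are fixed Borel functions from $\mathbb R^d$ to $[0,1]$, where $d,p\ge1$. Set $m=d+p$ and
$$z(x)=(x,r_1(x),\dots,r_p(x))\in\mathbb R^m .$$
Let $Z=z(X)$ and $Z_i=z(X_i)$, and let $\nu$ be the law of $Z$. Norms are Euclidean and balls are closed. Quotients and inequalities between vectors are taken coordinatewise.

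We consider the radial kernels of Remark 2.3 in Fischer and Mougeot (2019). Up to normalization, their regularity condition then reads as follows.

**Assumption 2.1.** The kernel $K(u)=H(\|u\|^2)$ is integrable on $\mathbb R^m$. The function $H\ge0$ is nonincreasing, $H(0)=1$, and $H(\rho^2)\ge c$ for some $c,\rho\in(0,1]$.

**Assumption 2.2.** The bandwidths $\alpha_n,\beta_n\in(0,1]$ tend to 0, and $n\alpha_n^d\beta_n^p\to\infty$.

Both assumptions hold throughout. Let $h_n\in\mathbb R^m$ have its first $d$ coordinates equal to $\alpha_n$ and the others equal to $\beta_n$. Put $K_n(z)=K(z/h_n)$.

**Definition 2.1.** With the convention $0/0=0$, the combined estimator is
$$\mathcal T_n(x)=\frac{\sum_{i=1}^nY_iK_n(Z_i-z(x))}{\sum_{i=1}^nK_n(Z_i-z(x))}.$$
It is *pointwise consistent* if, for all distributions and all machines, $\mathcal T_n(x)\to\eta(x)$ in probability for $\mu$-almost every $x$.

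**Definition 2.2.** The kernel is *of Gaussian type* if there is $A\ge1$ such that
$$A^{-1}e^{-As}H(t)\le H(t+s)\le Ae^{-s/A}H(t)\qquad\text{for all }s,t\ge0.\tag{2.1}$$

The bandwidths enter our results through their dyadic scales
$$\gamma_n=\big(\lfloor\log_2(1/\alpha_n)\rfloor,\lfloor\log_2(1/\beta_n)\rfloor\big),\qquad\Gamma=\{\gamma_n:n\ge1\}\subset\mathbb N^2 .$$
Let $W$ be the supremum of the sizes of the sets of pairwise incomparable points of $\Gamma$. Let $V$ be the supremum of the number of points of $\Gamma$ on a horizontal or vertical line. Nonincreasing bandwidths have $W=1$.

## 3 Main results

All our negative results take the following strong form.

**(F)** For every $\varepsilon\in(0,1)$, there are continuous machines, a distribution with $Y=\eta(X)\in\{0,1\}$, and a set $U$ with $\mu(U)\ge1-\varepsilon$, such that
$$\eta(x)=0\quad\text{and}\quad\limsup_{n\to\infty}\mathbb E\,\mathcal T_n(x)=1\qquad\text{for every }x\in U.$$

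By Fatou's lemma, we then have $\limsup_n\mathcal T_n(x)=1$ almost surely, for each $x\in U$.

**Theorem 3.1 (Choice of the kernel).** *The following statements are equivalent.*

1. *The kernel is of Gaussian type.*
2. *The estimator is pointwise consistent for all nonincreasing bandwidths.*
3. *The estimator is pointwise consistent for $\alpha_n=1/\log(n+2)$ and $\beta_n=n^{-1/(2p)}$.*

*If they are false, then (F) holds for the bandwidths in statement 3, with $X$ uniform on $[0,1]^d$ and machines of class $C^\infty$.*

**Theorem 3.2 (Choice of the bandwidths).**

1. *If $W=\infty$, then (F) holds for every kernel.*
2. *If $W<\infty$ and $V=\infty$, the estimator is pointwise consistent when $K$ is of Gaussian type, and (F) holds otherwise.*
3. *If $W<\infty$ and $V<\infty$, the estimator is pointwise consistent when $K$ is of Gaussian type, and also when*
$$K\text{ is Hölder continuous and }K(u)=O(\|u\|^{-m-\tau})\text{ for some }\tau>0.\tag{3.1}$$

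The window kernel shows that continuity cannot be dropped from (3.1).

**Theorem 3.3 (Window kernel).** *Let $K=\mathbf 1_{B(0,1)}$, $\alpha_n=n^{-a}$ and $\beta_n=n^{-b}$, where $a,b>0$ and $ad+bp<1$. The estimator is pointwise consistent if and only if*
$$1/2\le b/a\le2 .$$
*Otherwise, (F) holds with $X$ uniform on $[0,1]^d$ and machines of class $C^q$ for every integer $0\le q<b/a$.*

In all the positive cases, the convergence is almost sure if $n\alpha_n^d\beta_n^p/\log n\to\infty$.

These theorems also concern the integrated error. For $k\le n$, let $\mathcal T_{n,k}$ be the estimator built from $n$ observations with the bandwidths $(\alpha_k,\beta_k)$. A *local tuning* is a sequence of nonrandom Borel maps $k_n:\mathbb R^d\to\{1,\dots,n\}$ with $\inf_xk_n(x)\to\infty$. Its risk is
$$\mathcal R_n=\mathbb E\int|\mathcal T_{n,k_n(x)}(x)-\eta(x)|\,\mu(dx).$$

**Corollary 3.1.** *In each positive case of Theorems 3.1–3.3, $\mathcal R_n\to0$ for all distributions, machines and local tunings. In each negative case, the example in (F) admits a local tuning with $\liminf_n\mathcal R_n\ge1-\varepsilon$.*

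We now give the steps of the proofs. Set
$$D_n(z)=\mathbb E K_n(Z-z),\qquad\eta_n(z)=\frac{\mathbb E[YK_n(Z-z)]}{D_n(z)}.$$
The first lemma is standard and deals with the random part of the error.

**Lemma 3.1.** *Let $z=z(x)$ satisfy $D_n(z)>0$, and let $0<t\le1$. Then*
$$\mathbb E|\mathcal T_n(x)-\eta_n(z)|\le\frac{2}{\sqrt{nD_n(z)}},\qquad\mathbb P\big(|\mathcal T_n(x)-\eta_n(z)|>2t\big)\le4e^{-nD_n(z)t^2/3}.$$

The covering lemma of Fischer and Mougeot treats one pair of bandwidths at a time. We need one that treats many pairs together. Call a finite sequence $(z_k,n_k)_{k\le N}$ of points of $\mathbb R^m$ and indices *sparse* if it has the following two properties:

- for $k<l$, we have $\gamma_{n_k}\le\gamma_{n_l}$, and $n_k\le n_l$ in case of equality;
- for every $l$, we have $\sum_{k<l}K_{n_k}(z_l-z_k)<c$.

**Lemma 3.2 (Covering lemma).** *Assume one of the following:*

*(a) $K$ is of Gaussian type;*

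*(b) $V<\infty$ and $K$ satisfies (3.1);*

*(c) the setting is that of Theorem 3.3, with $1/2\le b/a\le2$.*

*Then the two statements below hold.*

1. *There is $R<\infty$ such that $\sup_w\sum_kK_{n_k}(w-z_k)\le R$ for every sparse sequence.*
2. *For all $\delta,\varepsilon>0$, there is $n_0$ such that every sparse sequence with $\min_kn_k\ge n_0$ satisfies*
$$\sup_w\sum_kK_{n_k}(w-z_k)\mathbf 1_{\{\|w-z_k\|\ge\delta\}}\le\varepsilon .$$

**Proposition 3.1.** *Suppose that $W<\infty$ and that the conclusions of Lemma 3.2 hold. Then, for $\mu$-almost every $x$,*
$$\inf_n\frac{D_n(z(x))}{\alpha_n^d\beta_n^p}>0\qquad\text{and}\qquad\eta_n(z(x))\to\eta(x).$$

The counterexamples come from finite configurations in which one point of small mass dominates the average at every other point, each at its own sample size. Let $\Pi\subset\mathbb R^m$ be the plane spanned by the first input coordinate and the first prediction coordinate. We write its points as pairs $z=(z',z'')$. Let $K_\kappa^+(u)$ and $K_\kappa^-(u)$ be the supremum and infimum of $K$ on $B(u,\kappa)$.

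**Definition 3.1.** A *$(\delta,\kappa)$-trap* consists of indices $n_1,\dots,n_N$, points $z_0=0,z_1,\dots,z_N$ of $\Pi$, and a probability vector $(\pi_0,\dots,\pi_N)$. We require $\pi_0\le\delta$, $\min_l\pi_l\ge\kappa$ and, for every $k\ge1$,
$$\omega_k:=\pi_0K_\kappa^-\Big(\frac{z_k}{h_{n_k}}\Big)\ge\kappa,\qquad\sum_{l=1}^N\pi_lK_\kappa^+\Big(\frac{z_l-z_k}{h_{n_k}}\Big)\le\delta\,\omega_k.\tag{3.2}$$
The trap is *balanced* if $\min_k\alpha_{n_k}\ge\kappa\max_k\alpha_{n_k}$. We say that *traps exist* if, for every $\delta\in(0,1)$, there is $\kappa>0$ for which one can find $(\delta,\kappa)$-traps with $\min_kn_k$ arbitrarily large.

**Lemma 3.3.** *Traps exist in each of the following cases:*

*(a) $W=\infty$;*

*(b) $V=\infty$ and $K$ is not of Gaussian type;*

*(c) the setting is that of Theorem 3.3, with $b/a\notin[1/2,2]$.*

*They can be taken balanced in case (c). The same is true in case (b) if the sets $\Gamma\cap(\{i\}\times\mathbb N)$ have unbounded cardinality.*

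**Proposition 3.2.** *Suppose that traps exist, and let $\varepsilon\in(0,1)$. There are continuous machines, a distribution with $Y=\eta(X)\in\{0,1\}$, a Borel set $U\subset\{\eta=0\}$ with $\mu(U)\ge1-\varepsilon$, and Borel maps $\mathbf n_j:U\to\{j,\dots,N_j\}$, $j\ge1$, such that*
$$\eta_n(z(x))\ge1-2^{-j}\quad\text{and}\quad nD_n(z(x))\ge j\qquad\text{for }x\in U,\ n=\mathbf n_j(x).\tag{3.3}$$
*If the traps are balanced, we can take $X$ uniform on $[0,1]^d$, and machines of class $C^q$ for every integer $q\ge0$ such that $\beta_n/\alpha_n^q\to0$.*

## 4 Examples

Finite mixtures of centered radial Gaussian kernels satisfy (2.1). So does the discontinuous kernel $\exp(-\lfloor\|u\|^2\rfloor)$. The left inequality in (2.1) fails for compactly supported kernels and for $\exp(-\|u\|^\theta)$ with $\theta>2$. The right inequality fails for $\theta<2$ and for polynomial tails.

The table indicates when pointwise consistency holds. Its first two columns refer to the power bandwidths $(n^{-a},n^{-b})$, for which $W=1$ and $V<\infty$.

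| Kernel | $b/a\in[\frac12,2]$ | $b/a\notin[\frac12,2]$ | $W<\infty,\ V=\infty$ | $W=\infty$ |
|---|---|---|---|---|
| Gaussian | yes | yes | yes | no |
| Exponential power, $\theta\ne2$ | yes | yes | no | no |
| Epanechnikov, biweight, triweight | yes | yes | no | no |
| Window | yes | no | no | no |

The third column does not require bandwidths of very different sizes. Take $\beta_n=n^{-b}$ with $bm<1$, and update the other bandwidth only at times $t_1=1<t_2<\cdots$, so that $\alpha_n=\beta_{t_j}$ for $t_j\le n<t_{j+1}$. Then $W=1$, and $V=\infty$ as soon as $t_{j+1}/t_j\to\infty$, however slowly.

## 5 Perspectives

Fischer and Mougeot suggest using a separate bandwidth for each input coordinate and each machine. The Gaussian covering argument of Section 6.2 is written for such vectors of bandwidths. We do not know whether it extends to decreasing bandwidth matrices whose axes rotate.

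Our characterization is restricted to radial kernels, and it would be interesting to extend it to all regular kernels. Corollary 3.1 concerns arbitrary local tunings. It leaves open the behavior of particular data-driven rules.

## 6 Proofs

### 6.1 Proof of Lemma 3.1

Put
$$S=\frac{\sum_iK_n(Z_i-z)}{nD_n(z)},\qquad S'=\frac{\sum_iY_iK_n(Z_i-z)}{nD_n(z)}.$$
Since $S'=S\,\mathcal T_n(x)$ and $0\le\mathcal T_n(x)\le1$, we have
$$|\mathcal T_n(x)-\eta_n(z)|\le|S-1|+|S'-\eta_n(z)|.$$
The means of $S$ and $S'$ are $1$ and $\eta_n(z)$. In each numerator, the summands are independent, lie in $[0,1]$, and have variance at most $D_n(z)$. The Cauchy–Schwarz and Bernstein inequalities give the two bounds. ∎

### 6.2 Proof of the covering lemma 3.2

Sparseness is preserved by translations, by reflections of coordinates, and by passing to a subsequence. We therefore take $w=0$.

**Case (a).** We write $K=H(\|\cdot\|^2)$ in every dimension, and prove the following claim by induction on $q$.

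*Claim. There is $R_q<\infty$ with the following property. Let $M\ge1$, $z_1,\dots,z_N\in\mathbb R^q$ and $g_1,\dots,g_N\in(0,\infty)^q$ satisfy*
$$g_l\le2g_k\quad\text{for }k<l,\qquad\sum_{k<l}K\Big(\frac{z_l-z_k}{g_k}\Big)\le M\quad\text{for every }l.\tag{6.1}$$
*Then $\sum_kK(z_k/g_k)\le R_qM$.*

For $q=0$, all terms equal 1. Thus $N-1\le M$, and we take $R_0=2$.

Let $q\ge1$. We first bound the contribution of the points that are far from the origin in one coordinate. Fix a coordinate $i$, a number $\sigma>0$ and an integer $t\ge1$. We show that
$$\sum_{k:\ g_{k,i}\le2\sigma,\ |z_{k,i}|\ge t\sigma}K(z_k/g_k)\le\varphi(t)R_{q-1}M,\tag{6.2}$$
where
$$\varphi(t)=2A^2e^A\sum_{j\ge0}\ \sum_{v\ge2^jt}e^{-v^2/(4A)} .$$
This double series is finite and tends to 0 as $t\to\infty$.

Classify the indices in (6.2) by the sign of $z_{k,i}$, by the integer $j\ge0$ such that $2^{-j}\sigma<g_{k,i}\le2^{1-j}\sigma$, and by the integer $v=\lfloor2^j|z_{k,i}|/\sigma\rfloor\ge2^jt$. For $k,l$ in one class,
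$$|z_{l,i}-z_{k,i}|/g_{k,i}\le1,\qquad|z_{k,i}|/g_{k,i}\ge v/2 .$$
Delete coordinate $i$, and denote the resulting vectors by $\tilde z_k,\tilde g_k$. By the left inequality in (2.1), those of a given class satisfy (6.1) in $\mathbb R^{q-1}$, with $Ae^AM$ in place of $M$. By the right inequality,
$$K(z_k/g_k)\le Ae^{-v^2/(4A)}K(\tilde z_k/\tilde g_k).$$
Applying the induction hypothesis to each class and summing gives (6.2).

We turn to the claim. At the cost of a factor $2^q$, assume that all $z_k$ have nonnegative coordinates. Let $k_0$ be the largest $k$ for which some $l>k$ satisfies $z_l\le g_k$. Put $k_0=0$ if there is no such $k$.

If $k_0\ge1$, fix such an $l$ for $k_0$. For every $k\le k_0$, we have $0\le z_l\le2g_k$, and hence
$$\|(z_l-z_k)/g_k\|^2\le\|z_k/g_k\|^2+4q .$$
By (2.1) and (6.1), the indices $k\le k_0$ contribute at most $Ae^{4qA}M$. The index $k_0+1$ contributes at most 1.

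If $k>k_0+1$, the maximality of $k_0$ gives a coordinate $i$ with $z_{k,i}>g_{k_0+1,i}$. This index is counted in (6.2) with $\sigma=g_{k_0+1,i}$ and $t=1$. The claim follows, with
$$R_q=2^q\big(Ae^{4qA}+1+q\varphi(1)R_{q-1}\big).$$

A sparse sequence satisfies (6.1) with $q=m$, $g_k=h_{n_k}$ and $M=1$. This proves statement 1. For statement 2, let $\sigma=\delta/(t\sqrt m)$, and choose $n_0$ such that $\alpha_n,\beta_n\le2\sigma$ for $n\ge n_0$. A point with $\|z_k\|\ge\delta$ has a coordinate of modulus at least $t\sigma$. By (6.2), the sum in statement 2 is at most $m\varphi(t)R_{m-1}$, which is less than $\varepsilon$ for large $t$.

**Case (b).** The distinct values of $\gamma_{n_k}$ form an increasing chain $\gamma^{(1)},\gamma^{(2)},\dots$. A horizontal or vertical line contains at most $V$ of them, so $\gamma^{(j+V)}\ge\gamma^{(j)}+(1,1)$. After splitting the sequence into $V$ subsequences, we may assume that $\gamma^{(j+1)}\ge\gamma^{(j)}+(1,1)$.

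Say that $k$ has level $j$ if $\gamma_{n_k}=\gamma^{(j)}$. Let $g_j$ be the dyadic bandwidth vector of this level, so that $g_j/2<h_{n_k}\le g_j$ and $g_{j+1}\le g_j/2$. Put $u_k=z_k/h_{n_k}$. Below, $C$ denotes constants that depend only on $K$ and $m$.

Take a weighted geometric mean of the two bounds in (3.1), and decrease $\tau$. We obtain $\theta>0$ such that, with $G(u)=(1+\|u\|)^{-m-\tau}$,
$$K(u)\le CG(u),\qquad|K(u)-K(u-v)|\le C\|v\|^\theta G(u)\quad\text{for }\|v\|\le1.$$
By sparseness, the points $z_k/g_j$ of level $j$ are $\rho/2$-separated. Counting them in dyadic annuli gives
$$\sum_{k\text{ of level }j,\ \|z_k/g_j\|\ge t}G(u_k)\le C(1+t)^{-\tau},\qquad t\ge0.\tag{6.3}$$

Let $j_0$ be the largest $j$ for which some $l$ of level at least $j$ satisfies $\|z_l/g_j\|\le1$, and fix such an $l$. Put $j_0=0$ if there is none. If $k$ has level $j<j_0$, then $k<l$ and $\|z_l/h_{n_k}\|\le2^{1+j-j_0}\le1$. The levels below $j_0$ therefore contribute at most
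$$\sum_{k<l}K_{n_k}(z_l-z_k)+C\sum_{j<j_0}2^{\theta(j-j_0)}\le C .$$
Level $j_0$ is bounded by (6.3) with $t=0$. If $k$ has level $j>j_0$, then $\|z_k/g_{j_0+1}\|>1$, so $\|z_k/g_j\|\ge2^{j-j_0-1}$. Summing (6.3) over these levels proves statement 1.

For large $n_0$, all coordinates of $g_1$ are at most $\delta/t$. Then $\|z_k\|\ge\delta$ implies $\|z_k/g_j\|\ge2^{j-1}t$. By (6.3), the sum in statement 2 is at most $Ct^{-\tau}$, and we take $t$ large.

**Case (c).** Statement 2 is immediate. For statement 1, keep only the indices for which $u_k=z_k/h_{n_k}$ lies in the unit ball and in a fixed closed orthant.

Let $k<l$. Since the bandwidths decrease, $n_k\le n_l$. Put $s=(n_k/n_l)^{\min(a,b)}$. By the condition on $b/a$, all coordinates of $h_{n_l}/h_{n_k}$ lie in $[s^2,s]$. The products $u_{k,i}u_{l,i}$ are nonnegative, so sparseness gives
$$1<\Big\|\frac{z_k-z_l}{h_{n_k}}\Big\|^2\le\|u_k\|^2-2s^2\langle u_k,u_l\rangle+s^2\|u_l\|^2=(1-s^2)\|u_k\|^2+s^2\|u_k-u_l\|^2 .$$
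Hence $\|u_k-u_l\|>1$. The unit ball contains at most $3^m$ such points, and we may take $R=6^m$. ∎

### 6.3 Proof of Proposition 3.1

By the theorem of Dilworth (1950), a partially ordered set with at most $W<\infty$ pairwise incomparable elements is a union of $W$ chains. It is thus enough to work along the set $I$ of indices $n$ for which $\gamma_n$ lies in one fixed chain.

**The denominator.** To a point $(i,j)$ of the chain, associate the grid of half-open boxes, anchored at the origin, with $d$ sides of length $\rho2^{-i-1}/\sqrt m$ and $p$ sides of length $\rho2^{-j-1}/\sqrt m$. These grids are nested. Let $Q_n(z)$ be the box containing $z$ in the grid of $\gamma_n$. Then $D_n(z)\ge c\,\nu(Q_n(z))$, and the volume of $Q_n(z)$ is at least a constant times $\alpha_n^d\beta_n^p$.

Fix a box $Q_0$ of the coarsest grid. The maximal boxes $Q\subset Q_0$ with $\nu(Q)<t\operatorname{vol}(Q)$ are disjoint, so their union has $\nu$-measure at most $t\operatorname{vol}(Q_0)$. Letting $t\to0$ proves the first assertion.

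**The bias.** Regard $\eta$ as a function of the first $d$ coordinates of $\mathbb R^m$, and let $\varepsilon>0$. Choose a uniformly continuous $f:\mathbb R^m\to[0,1]$ with $\int|\eta-f|\,d\nu\le\varepsilon^2$. Choose $\delta$ such that $|f(w)-f(z)|\le\varepsilon$ when $\|w-z\|<\delta$. Let $n_0$ be given by Lemma 3.2 for $\delta$ and $\varepsilon^2$. Define
$$\Psi(w,z)=|\eta(w)-f(w)|+\mathbf 1_{\{\|w-z\|\ge\delta\}},$$
$$E_n=\Big\{z:\int\Psi(w,z)K_n(w-z)\,\nu(dw)>\varepsilon D_n(z)\Big\}.$$
If $D_n(z)>0$, $z\notin E_n$ and $|\eta(z)-f(z)|\le\varepsilon$, then $|\eta_n(z)-\eta(z)|\le3\varepsilon$.

We bound the union of the sets $E_n$ by a weighted form of Besicovitch's selection. Fix a ball $B$ and a finite set $J\subset I\cap[n_0,\infty)$. Go through the elements $n$ of $J$ in increasing order of $\gamma_n$, breaking ties by $n$. Let
$$\Phi(z)=\sum_kK_{n_k}(z-z_k)$$
be the sum over the pairs selected so far. As long as some $z\in E_n\cap B$ has $\Phi(z)<c$, select the pair $(z,n)$.

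For each $n$, the selected points $z/h_n$ are $\rho$-separated and lie in a bounded set, so the procedure stops. The resulting sequence is sparse, and $\Phi\ge c$ on $E=B\cap\bigcup_{n\in J}E_n$. Therefore
$$c\,\nu(E)\le\sum_kD_{n_k}(z_k)\le\frac1\varepsilon\int\sum_k\Psi(w,z_k)K_{n_k}(w-z_k)\,\nu(dw)\le(R+1)\varepsilon .$$
Let $B$ and $J$ increase. Together with Markov's inequality for $|\eta-f|$, this yields
$$\nu\Big\{\limsup_{n\in I}|\eta_n-\eta|>3\varepsilon\Big\}\le\varepsilon+\frac{(R+1)\varepsilon}{c}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

### 6.4 Proof of Lemma 3.3

**Case (a).** Discard the finitely many points of $\Gamma$ that come from small indices, and thin out a large set of incomparable points. For any $N$ and $Q$, this gives arbitrarily large indices $n_1,\dots,n_N$ such that
$$\alpha_{n_{k+1}}\le\alpha_{n_k}/Q,\qquad\beta_{n_{k+1}}\ge Q\beta_{n_k}.$$
Take $N\ge2/(c\delta^2)$ and $z_k=\frac\rho2(\alpha_{n_k},\beta_{n_k})$. Let $\pi$ be proportional to $(1,c\delta/2,\dots,c\delta/2)$, so that $\pi_0\le\delta$, and let $\kappa=\min(\rho/4,\pi_1)$.

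Then $\omega_k\ge c\pi_0\ge\kappa$. The term $l=k$ in (3.2) equals $c\delta\pi_0/2$. For $l\ne k$, one coordinate of $(z_l-z_k)/h_{n_k}$ is at least $\rho(Q-1)/2$. Since $K$ vanishes at infinity, (3.2) holds for large $Q$.

**Case (b).** Let $\overline K$ and $\underline K$ be the limits of $K_\kappa^+$ and $K_\kappa^-$ as $\kappa\to0$. Fix an integer $S\ge5/\delta^2$. We first find points $(\xi_i,\zeta_i)\in\Pi$, $1\le i\le S$, with $\zeta_i>0$ and
$$\lambda_i:=\underline K(\xi_i,\zeta_i)>0,\qquad\overline K(0,\zeta_i)\le2\lambda_i,\qquad\overline K(\xi_j-\xi_i,\zeta_i)\le\frac{\lambda_i}S\quad\text{for }j>i.\tag{6.4}$$

*Light tails.* Suppose that the left inequality in (2.1) fails for every $A$. Then, for all $s,\theta>0$, there is $t\geq 0$ with $H(t+s)<\theta H(t)$. Indeed, otherwise iteration and monotonicity would give that inequality.

We choose the points in the order $i=S,\dots,1$, with $\xi_i>0$. Let $\xi=\min_{j>i}\xi_j$, or $\xi=1$ if $i=S$. Take $t$ as above for
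$$s=\min(\rho^2,\xi^2/8),\qquad\theta=\min(c,1/(2S)).$$
Since $H(s)\ge c$, we have $t>0$. Let $\zeta_i^2$ be a continuity point of $H$ in the interval $(\max(0,t-s),t)$. Then
$$H(\zeta_i^2+2s)<\theta H(\zeta_i^2),\qquad\overline K(0,\zeta_i)=H(\zeta_i^2)>0 .$$
Choose $\xi_i\in(0,\xi/2)$ so small that $\lambda_i\ge H(\zeta_i^2)/2$. For $j>i$, we have $(\xi_j-\xi_i)^2>2s$, and (6.4) follows.

*Heavy tails.* In the remaining case, $H>0$ and the right inequality in (2.1) fails for every $A$. By the same iteration argument, for every $s>0$ there is $t\ge0$ with $H(t+s)\ge H(t)/2$.

We now choose the points in the order $j=1,\dots,S$. Take $\xi_j$ so large that the last inequality in (6.4) holds for all $i<j$. Then take $t$ with $H(t+\xi_j^2+2)\ge H(t)/2$, and put $\zeta_j^2=t+1$. We obtain
$$\overline K(0,\zeta_j)\le H(t)\le2H(t+\xi_j^2+2)\le2\lambda_j,$$
which proves (6.4).

*Construction of the trap.* Assume that the sets $\Gamma\cap(\{i\}\times\mathbb N)$ have unbounded cardinality. The other case follows by exchanging the two coordinates of $\Pi$.

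Over one such set, $\alpha_n$ varies by a factor of at most 2. By the pigeonhole principle and thinning, for any $N$ and $Q$ there are arbitrarily large indices $n_1,\dots,n_N$ with
$$|\alpha_{n_l}/\alpha_{n_k}-1|\le1/Q\quad\text{for all }k,l,\qquad\beta_{n_{k+1}}\le\beta_{n_k}/Q .$$
Take $N=\sum_i\lceil1/\lambda_i\rceil$, and divide $\{1,\dots,N\}$ into $S$ consecutive groups, of sizes $\lceil1/\lambda_i\rceil$. For $k$ in group $i$, put
$$z_k=(\xi_i\alpha_{n_k},\zeta_i\beta_{n_k}),\qquad\pi_k=\frac{\delta\pi_0}{5\lceil1/\lambda_i\rceil},\qquad\text{where }\pi_0=\frac1{1+S\delta/5}\le\delta .$$

Fix $k$ in group $i$, and let $Q\to\infty$. For $l<k$, the vector $(z_l-z_k)/h_{n_k}$ tends to infinity. For $l>k$ in group $j$, it tends to $(\xi_j-\xi_i,-\zeta_i)$. Both limits are uniform in the choice of the indices.

Next let $\kappa\to0$. Then $\omega_k\to\pi_0\lambda_i$. By (6.4), the upper limit of the sum in (3.2) is at most
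$$\frac{\delta\pi_0}5\Big(\lambda_i+2\lambda_i+S\cdot\frac{\lambda_i}S\Big)=\frac45\,\delta\pi_0\lambda_i .$$
The three terms come from $l=k$, from the rest of group $i$, and from the later groups. Hence a small enough $\kappa$, followed by a large enough $Q$, gives a balanced trap.

**Case (c).** Suppose that $s=b/a>2$. The case $a/b>2$ is symmetric. On $\Pi$, define
$$\|w\|_t^2=(w')^2t^{-2}+(w'')^2t^{-2s}.$$
For any $N$, we construct points $w_k$ with $w_k'\ne0$, and numbers $t_k>0$, such that
$$\|w_k\|_{t_k}<1,\qquad\|w_l-w_k\|_{t_k}>1\quad\text{for }l\ne k.\tag{6.5}$$
Given finitely many such points, consider $w=(0,t^s)$, for which $\|w\|_t=1$. For large $t$ and every $l$, we have $\|w-w_l\|_{t_l}>1$. Because $s>2$, we also have
$$\|w_l-w\|_t^2\ge1+(w_l')^2t^{-2}-2|w_l''|t^{-s}>1 .$$
A small perturbation of $w$ provides the next point.

Take $N\ge\delta^{-2}$, and $\pi$ proportional to $(1,\delta,\dots,\delta)$. Put $n_k=\lfloor nt_k^{-1/a}\rfloor$ and $z_k=(\alpha_nw_k',\beta_nw_k'')$. With $w_0=0$, we have
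$$\|(z_l-z_k)/h_{n_k}\|\to\|w_l-w_k\|_{t_k}\qquad\text{as }n\to\infty .$$
By (6.5), for a small fixed $\kappa$ and all large $n$, we have $\omega_k=\pi_0$, and the sum in (3.2) equals $\delta\pi_0$. The ratios $\alpha_{n_k}/\alpha_{n_l}$ have positive limits, so the trap is balanced when $\kappa$ is small enough. ∎

### 6.5 Proof of Proposition 3.2

Set $r_2=\dots=r_p=1/2$. Let $\delta_j=\varepsilon2^{-j-2}$, and let $\kappa_j$ be the corresponding constants of Definition 3.1. Since $K$ vanishes at infinity, every $(\delta,\kappa)$-trap satisfies $\|z_k/h_{n_k}\|\le L$ for some $L=L(\kappa)$. Traps with large indices therefore have small diameter.

In both constructions, the traps are chosen one after another. A bound on a sum over later stages is enforced by requiring its terms to decrease geometrically.

**General traps.** After halving $\kappa_j$ and moving the points slightly, we may assume that the points $z_{j,l}$ of the $j$th trap have distinct first coordinates. Let $\Delta_j$ be the smallest gap between these coordinates. Let $\sigma_j$ be the diameter of the trap, and $\underline h_j$ the smallest of its bandwidths. Choose the indices so large that
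$$\sum_{i\ge1}\sigma_i\le\frac12,\qquad\sum_{i>j}\sigma_i\le\min\big(\Delta_j/2,\ \kappa_j\underline h_j\big),\tag{6.6}$$
and that every index $n$ of the $j$th trap satisfies
$$n\kappa_1\cdots\kappa_j\ge j,\qquad K_n(z)\le\delta_j\kappa_1\cdots\kappa_j\quad\text{for }\|z\|\ge\min_{i<j}\Delta_i/2.\tag{6.7}$$
The last condition is empty for $j=1$.

Let $I_1,I_2,\dots$ be independent digits, where $I_j$ has the law $\pi$ of the $j$th trap. Define
$$Z=(0,\dots,0,\tfrac12,\dots,\tfrac12)+\sum_jz_{j,I_j},\qquad Y=\mathbf 1_{\{I_j=0\text{ for some }j\}},$$
and let $X$ consist of the first $d$ coordinates of $Z$.

Two digit sequences that first differ at position $i$ give values of $X$ at distance at least $\Delta_i/2$. So each digit is a continuous function of $X$ on its compact support, and so is coordinate $d+1$ of $Z$. By Tietze's theorem, the latter extends to a continuous machine $r_1:\mathbb R^d\to[0,1]$, and $Z=z(X)$.

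Let $U$ be the set of support points with no zero digit. Then $\eta=0$ on $U$, and $\mu(U)\ge1-\sum_j\delta_j\ge1-\varepsilon$. If $x\in U$ has $j$th digit $k$, let $n=\mathbf n_j(x)$ be the index $n_k$ of the $j$th trap.

Let $P\ge\kappa_1\cdots\kappa_{j-1}$ be the probability that $X$ has the same first $j-1$ digits as $x$. On this event, (6.6) shows that $(Z-z(x))/h_n$ is within $\kappa_j$ of $(z_{j,I_j}-z_{j,k})/h_n$. Outside it, the kernel bound in (6.7) applies. By (3.2),
$$\mathbb E[YK_n(Z-z(x))]\ge P\omega_k\ge\kappa_1\cdots\kappa_j,\qquad\mathbb E[(1-Y)K_n(Z-z(x))]\le2\delta_jP\omega_k .$$
This proves (3.3).

**Balanced traps.** Now let $X$ be uniform on $[0,1]^d$. At each stage, we fill the input space with translated copies of a trap, and use the machine to keep the copies apart.

We construct smooth functions $\phi_j$ and open sets $U_0=(0,1)^d\supset U_1\supset\cdots$ such that $\phi_1+\dots+\phi_j$ is locally constant on $U_j$. The machine will be $r_1=\frac12+\sum_j\phi_j$. In describing stage $j$, we write $\delta,\kappa$ for $\delta_j,\kappa_j$.

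*Constants.* Put $s=\kappa^2/(4\sqrt d)$. The function $H(\|u\|^2)$ is bounded and integrable on $\mathbb R^m$, so polar coordinates show that it is integrable on $\mathbb R^d$. Choose $\Lambda\ge2L+1$, and then $\theta\in(0,\delta]$ and $M>2L+1$, such that
$$\int_{u\in\mathbb R^d,\ \|u\|>\Lambda}H(\|u\|^2)\,du+(2\Lambda+2)^d\Big(\theta+H\big((M-2L-1)^2\big)\Big)\le\delta\kappa s^d.\tag{6.8}$$
Fix an integer $P>(\Lambda+2L+1)/s$, and let $\chi:\mathbb Z^d\to\{1,\dots,P^d\}$ number the residue classes modulo $P$. None of these choices depends on the indices of the trap.

*Copies.* Take a balanced trap, and put $\alpha=\max_k\alpha_{n_k}$, $\beta=\max_k\beta_{n_k}$ and $\sigma=s\alpha$. Then $|z_l'|\le L\alpha$ and $|z_l''|\le L\beta$. Cut each cube $\sigma(v+[0,1)^d)$, $v\in\mathbb Z^d$, into parallel slabs $C_{v,0},\dots,C_{v,N}$ of volumes $\pi_l\sigma^d$. With $e_1$ the first basis vector, the *copy* $v$ consists of the slabs
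$$S_{v,l}=C_{v+\lfloor z_l'/\sigma\rfloor e_1,\,l},\qquad0\le l\le N .$$
Every slab belongs to exactly one copy. If $x\in S_{v,k}$ with $k\ge1$, and $y\in S_{v,l}$, then
$$\|y-x-(z_l'-z_k')e_1\|\le2\sqrt d\,\sigma\le\kappa\alpha_{n_k}/2.\tag{6.9}$$
In particular, $\|y-x\|\le\Lambda\alpha$. By the choice of $P$, two distinct copies that come within distance $\Lambda\alpha$ of each other have different values of $\chi$.

*The machine.* The *core* of a slab is the concentric homothetic open box of relative volume $1-\theta$. Let $\psi_{v,l}$ be a smooth function with values in $[0,1]$, equal to 1 on the core of $S_{v,l}$ and supported in the interior of this slab. We obtain all these functions by translating and rescaling a single one. Define
$$\phi_j=\sum_{v,l}\big(z_l''+M\beta\chi(v)\big)\psi_{v,l}.$$
All sides of the slabs are at least $\kappa\sigma$. Hence
$$\|\phi_j\|_{C^q}\le C_{j,q}\,\beta/\alpha^q\le C_{j,q}\max_k\beta_{n_k}/\alpha_{n_k}^q,$$
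where $C_{j,q}$ does not depend on the indices.

Let $U_j$ be the set of points $x$ that lie in the core of some $S_{v,k}$ with $k\ge1$ and satisfy $B(x,\Lambda\alpha)\subset U_{j-1}$. This set is open, and $\phi_1+\dots+\phi_j$ is locally constant on it. Since $U_{j-1}$ is open,
$$\mu(U_{j-1}\setminus U_j)\le\delta+\theta+o(1)\qquad\text{as }\alpha\to0 .$$

We can therefore choose the indices at each stage so large that the following conditions hold:

- $\mu(U_{j-1}\setminus U_j)\le3\delta$;
- $n_k\kappa\sigma^d\ge2j$ for all $k$, which is possible because $n\alpha_n^d\to\infty$;
- $\|\phi_j\|_{C^q}\le2^{-j-1}$ for every $0\le q\le j$ such that $\beta_n/\alpha_n^q\to0$;
- $\sum_{i>j}\|\phi_i\|_\infty\le\kappa\min_k\beta_{n_k}/4$.

Then $r_1$ takes values in $[0,1]$ and has the stated smoothness. Let $F$ be the union of the slabs $S_{v,0}$ over all stages. Put $Y=\mathbf 1_F(X)$ and $U=\bigcap_jU_j$. We have $U\cap F=\emptyset$ and $\mu(U)\ge1-\varepsilon$.

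*The estimate.* Let $x\in U$ lie in the core of $S_{v,k}$ at stage $j$, and put $n=\mathbf n_j(x)=n_k$. The function $\phi_1+\dots+\phi_{j-1}$ is constant on the ball $B=B(x,\Lambda\alpha)\subset U_{j-1}$. So, for $y\in B$,
$$\big|r_1(y)-r_1(x)-(\phi_j(y)-\phi_j(x))\big|\le\kappa\beta_n/2.\tag{6.10}$$

Consider the integral of $K_n(z(y)-z(x))$ over the points $y$ outside the cores of the copy $v$. It has three parts.

- Outside $B$, the integrand is at most $H(\|y-x\|^2/\alpha^2)$.
- The points of $B$ that lie in no core have total volume at most $\theta(2\Lambda+2)^d\alpha^d$.
- At a point of $B$ in a core of another copy, (6.10) gives $|r_1(y)-r_1(x)|\ge(M-2L-1)\beta$. The integrand is then at most $H((M-2L-1)^2)$.

By (6.8), these parts add up to at most $\delta\kappa\sigma^d\le\delta\omega_k\sigma^d$.

If $y$ lies in the core of $S_{v,l}$, then (6.9) and (6.10) show that $(z(y)-z(x))/h_n$ is within $\kappa$ of $(z_l-z_k)/h_n$. By (3.2), we conclude that
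$$\mathbb E[YK_n(Z-z(x))]\ge\tfrac12\omega_k\sigma^d,\qquad\mathbb E[(1-Y)K_n(Z-z(x))]\le2\delta\omega_k\sigma^d .$$
Thus $1-\eta_n(z(x))\le4\delta\le2^{-j}$ and $nD_n(z(x))\ge n\kappa\sigma^d/2\ge j$. ∎

### 6.6 Proof of the main theorems

In each positive case of Theorems 3.2 and 3.3, Lemma 3.2 and Proposition 3.1 apply. For $\mu$-almost every $x$, they give $\eta_n(z(x))\to\eta(x)$ and $nD_n(z(x))\to\infty$. Lemma 3.1 then yields convergence in probability. If $n\alpha_n^d\beta_n^p/\log n\to\infty$, its exponential bound is summable, and the Borel–Cantelli lemma yields almost sure convergence.

In each negative case, Lemma 3.3 and Proposition 3.2 apply. By (3.3) and Lemma 3.1,
$$\mathbb E\,\mathcal T_{\mathbf n_j(x)}(x)\ge1-2^{-j}-2j^{-1/2}\qquad\text{for }x\in U,$$
which proves (F). In Theorem 3.3, the traps are balanced and $\beta_n/\alpha_n^q\to0$ for $q<b/a$. This gives the assertions on the design and on the machines.

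In Theorem 3.1, statement 1 implies statement 2 by Theorem 3.2, since $W=1$. Statement 2 clearly implies statement 3. For the bandwidths in statement 3, the sets $\Gamma\cap(\{i\}\times\mathbb N)$ have unbounded cardinality, and $\beta_n/\alpha_n^q\to0$ for every $q$. If $K$ is not of Gaussian type, balanced traps therefore exist, and (F) holds with a uniform design and $C^\infty$ machines. In particular, statement 3 implies statement 1.

It remains to prove Corollary 3.1. For $k\le n$, the proof of Lemma 3.1 gives
$$\mathbb E|\mathcal T_{n,k}(x)-\eta_k(z(x))|\le2\big(nD_k(z(x))\big)^{-1/2}\le2\big(kD_k(z(x))\big)^{-1/2}.$$
In the positive cases, the result follows from Proposition 3.1 and dominated convergence.

In the negative cases, for $n\ge N_1$, let $j(n)$ be the largest $j$ with $N_j\le n$. Set $k_n=\mathbf n_{j(n)}$ on $U$. Set $k_n=n$ outside $U$, and everywhere when $n<N_1$. Since $j(n)\to\infty$, this is a local tuning. By (3.3), $\mathbb E\,\mathcal T_{n,k_n(x)}(x)\to1$ uniformly on $U$, where $\eta=0$. Hence $\liminf_n\mathcal R_n\ge1-\varepsilon$. ∎
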